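# MUTUAL FUNDS AND THE ORDER OF THE LIQUIDITY PREMIUM

Claude

*Autonomous unpublished manuscript*

The liquidity premium caused by a small proportional transaction cost $\lambda$ is found to leading order in arbitrage-free markets with finitely many assets and constant coefficients. The covariance matrix may be singular. The agent has power or logarithmic utility of consumption over an infinite horizon, and the frictionless value is assumed finite. Unless the frictionless optimal portfolio is itself one of the assets, the premium is asymptotic to $\Lambda\lambda^{1-1/(2^D-1)}$. Here $\Lambda>0$ is given by a variational formula, and $D$ is the least degree of a polynomial which vanishes at the volatility vector of every asset but not at that of the optimal portfolio. The classical exponent $2/3$ is thus the first term of the sequence $2/3,\ 6/7,\ 14/15,\dots$, all of whose terms occur.

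The larger exponents are produced by redundant assets, such as funds which rebalance internally at no cost but whose shares are costly to trade. Among funds of constant, bounded volatility, about $\log_2\log(1/\lambda)$ are necessary and sufficient to give a premium of order $\lambda$ to a whole interval of risk aversions. No fixed number of funds of bounded volatility can do this, however they are managed. If the available volatilities form a compact convex set, an agent who needs leverage pays a premium of order $\lambda(\log(1/\lambda))^g$, with $g$ explicit.

## CONTENTS

1. Introduction
2. Formulation of the model
3. Elementary properties of the value function
4. Dynamic programming and upper bounds
5. Occupation measures and lower bounds
6. The liquidity premium in a finite market
7. A continuum of funds
8. The number of funds
9. Managed funds

**1. Introduction.** The mutual fund theorem of Merton [17], [18] says that when coefficients are constant, a money market and a single fund serve every investor. It does not explain why the fund should exist, because an investor can reproduce it for nothing. Magill and Constantinides [16] added proportional transaction costs to the model, and Magill [15] argued that such costs give investors a reason to prefer a fund. This leaves open how much funds can achieve and how many are needed. The effect of transaction costs on fund separation is among the open problems discussed by Guasoni and Muhle-Karbe [10].

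A natural yardstick is the *liquidity premium* of Constantinides [5], which expresses the utility lost to transaction costs as a rate of return. The problem with one stock was solved by Davis and Norman [6] and by Shreve and Soner [23]. The Appendix to [23] proves that the premium has order $\lambda^{2/3}$, so that its ratio to $\lambda$ is unbounded. Janeček and Shreve [12] found the constant, and Rogers [22] gave a scaling explanation. The same order has since been obtained for general utility functions and dynamics [14], [24] and for several assets [2], [19].

The multi-asset theory, including the expansion of Possamaï, Soner and Touzi [19] and the recent solution of the two-stock problem by Jeon, Kim and Oh [13], assumes an invertible covariance matrix. That assumption fails as soon as a fund is traded alongside its constituents. The work closest to ours is that of Goodman and Ostrov [9], who add one redundant option to a market with one stock. By a formal expansion in three scales, they find that the agent should stay near a "magic point" at which both delta and gamma are matched. This idea, and the exponent $6/7$ to which it leads, are theirs. We know of no proof of that exponent and no general theory for singular markets.

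To describe our results, identify each asset with its volatility vector. A market is then a set $S\subset R^k$, with the money market at the origin. Let $s_*$ be the volatility vector of the agent's frictionless optimal portfolio, and let $\rho(\lambda)$ be the premium. If $s_*\in S$, then $\rho(\lambda)$ has order $\lambda$. If $S$ is finite and $s_*\notin S$, let $D$ be the least degree of a polynomial which vanishes on $S$ but not at $s_*$. Theorem 6.1 states that

$$\lim_{\lambda\downarrow0}\frac{\rho(\lambda)}{\lambda^{1-1/(2^D-1)}}=\Lambda\in(0,\infty)\tag{1.1}$$

and identifies $\Lambda$. An invertible covariance matrix forces $D=2$. One stock together with $n-1$ funds made from it gives $D=n+1$.

Three further theorems concern what funds can achieve.

- If $S$ is compact and convex and $s_*\notin S$, the premium has exact order
$$\lambda\,(\log(1/\lambda))^{\log_2(G+\sqrt{G^2-1})},$$
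where $G>1$ is the least gross exposure of a portfolio with volatility $s_*$ (Theorem 7.1). Even the full range of long-only, constant-proportion funds leaves a leveraged agent with an infinite marginal premium.
- Let agents fill a compact interval of risk aversions. Then $(1+\varepsilon)\log_2\log(1/\lambda)$ funds of constant, bounded volatility can give all of them a premium of order $\lambda$, whereas $(1-\varepsilon)\log_2\log(1/\lambda)$ such funds cannot (Theorem 8.1).
- Let there be $n$ risky assets with arbitrary bounded, adapted volatilities. Among any $n+1$ agents with distinct risk aversions, one pays at least a multiple of $\lambda^{1-\gamma}$, where $\gamma>0$ depends only on $n$ (Theorem 9.1).

The following heuristic explains (1.1). Let $\mu_j$ be the $j$th moment, about $s_*$, of the portfolio weights regarded as a signed measure on $S$. Only $\mu_1$ costs utility, but the volatility of $\mu_j$ is $\mu_{j+1}$. Confining each $\mu_j$ to a band of width $a_j$ therefore requires turnover of order $a_{j+1}^2/a_j$. The moments of order below $D$ can be made to vanish together, but then $\mu_D$ cannot, so $a_D$ has order 1. Setting all the turnovers equal to $\omega$, and $a_1^2$ equal to $\lambda\omega$, gives $\omega=\lambda^{-1/(2^D-1)}$.

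Our upper bounds use only the concavity and the viscosity supersolution property of the value function, two tools developed for this problem in [23]. Our lower bounds use occupation measures, as do Cai, Rosenbaum and Tankov [3] for nondegenerate tracking problems; see also [8]. The passage to the limit with several scales has counterparts in reiterated homogenization [1] and in the limit from Brenier's map to Knothe's [4]. We never solve a corrector equation or locate a free boundary, and we do not describe the optimal policy. Theorem 6.1 covers power claims on a stock, but not calls and puts, whose volatilities are not constant.

**2. Formulation of the model.** Let $W$ be a $k$-dimensional Brownian motion with its augmented natural filtration $\{\mathscr F(t)\}$. Fix an interest rate $r>0$ and a market price of risk $\kappa\in R^k\setminus\{0\}$. For $s\in R^k$, *asset* $s$ has the price

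$$dP_s=P_s[(r+s\cdot\kappa)\,dt+s\cdot dW],\qquad P_s(0)=1.\tag{2.1}$$

A *market* is a compact set $S\subset R^k$ which contains $0$ and whose linear span contains $\kappa$. Every arbitrage-free model with finitely many assets and constant coefficients has this form, provided some mean rate of return differs from $r$.

A fund which keeps constant proportions $\pi_s$ of its capital in the assets $s$ is the asset $\sum_s\pi_ss$. This treats the fund's own rebalancing as free. Alternatively, such an asset can be regarded as a contingent claim. For example, $P_{\gamma s}$ is a deterministic function of time multiplied by $P_s^\gamma$.

Each purchase or sale of asset $s\ne0$, whether stock or fund, costs the proportion $\lambda\eta_s$ of the amount traded. The weights satisfy $1\le\eta_s\le\bar\eta$, and $0<\lambda<1/\bar\eta$.

A policy uses a finite set $F$ with $0\in F\subset S$. It consists of a nonnegative, progressively measurable, locally integrable consumption rate $C$ and of cumulative purchases $L_s$ and sales $M_s$, which are adapted, right-continuous and nondecreasing. The dollar holdings satisfy

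$$dY_s=Y_s[(r+s\cdot\kappa)\,dt+s\cdot dW]+dL_s-dM_s,\qquad s\neq0,\tag{2.2}$$

$$dY_0=(rY_0-C)\,dt-\sum_{s\ne0}[(1+\lambda\eta_s)\,dL_s-(1-\lambda\eta_s)\,dM_s].\tag{2.3}$$

Let $e_s$ denote the unit vectors of $R^F$. For $y\in R^F$ and a scalar- or vector-valued function $q$ on $F$, write $y(q)=\sum_sy_sq(s)$. Define

$$\mu_j(y)=y\big((s-s_*)^{\otimes j}\big),\qquad \|y\|=\sum_{s\ne0}\eta_s|y_s|,\qquad \ell(y)=\mu_0(y)-\lambda\|y\|,$$

where $s_*$ is given in (2.4) below. Thus $\mu_0(y)=\sum_sy_s$ is the book value of the position and $\ell(y)$ is its liquidation value. Tensors carry the Euclidean norm. On the space $\{\mu_0=0\}$ of trades, $\|\cdot\|$ is a norm.

A policy is *admissible* if $\ell(Y(t))\ge0$ for all $t$. Fix $\beta>0$ and $p<1$. Let $U_p(c)=c^p/p$ for $p\neq0$ and $U_0(c)=\log c$, and put $\hat U=U_p-U_p(1)$. The value function is

$$v_F(y)=\sup E\int_0^\infty e^{-\beta t}U_p(C(t))\,dt,$$

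where the supremum is over admissible policies with $Y(0-)=y$.

STANDING ASSUMPTION 2.1. The frictionless problem has finite value, that is,

$$A\triangleq\frac{\beta-rp}{1-p}-\frac{p|\kappa|^2}{2(1-p)^2}>0.$$

Without transaction costs, the optimal wealth process starting from 1 is

$$dZ_*=Z_*[(r+s_*\cdot\kappa-A)\,dt+s_*\cdot dW],\qquad s_*\triangleq\frac{\kappa}{1-p},\tag{2.4}$$

and the optimal consumption is $AZ_*$. The frictionless value function $V$ satisfies $V(z)-V(1)=A^{p-1}\hat U(z)$. For $p\ne0$ it equals $A^{p-1}z^p/p$. We define the *liquidity premium* by

$$\rho(\lambda)\triangleq A^{2-p}\Big[V(1)-\sup_Fv_F(e_0)\Big].\tag{2.5}$$

The premium of an individual policy is defined by putting its expected utility in place of the supremum.

REMARK 2.2. With $\kappa$ held fixed, $\partial V(1)/\partial r=A^{p-2}$. To first order, then, $\rho(\lambda)$ is the reduction in all rates of return which would harm a frictionless agent as much as the transaction costs do. In [5] and [23], only the rate of return of the single stock is varied. To first order this divides the premium by the Merton proportion.

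The letter $K$ denotes a positive constant which may change from line to line. In Sections 3–5 it depends only on $r,\kappa,\beta,p,\bar\eta$, on a number $d\ge1$ such that $|s-s_*|\le d$ on $S$, and on the number $\varepsilon$ of Proposition 5.1. In particular, it does not depend on $\lambda$ or on the number of assets. These constants, and the smallness thresholds which accompany them, can be chosen uniformly for $p$ in a compact set on which $A>0$.

**3. Elementary properties of the value function.** We measure holdings in units of $Z_*$ and make a change of measure familiar from long-run portfolio theory [11]. The definition of $A$ gives

$$e^{-\beta t}Z_*^p(t)=e^{-At}\exp\big(ps_*\cdot W(t)-\tfrac12p^2|s_*|^2t\big).$$

Let $\hat P$ have the last exponential as its density on $\mathscr F(t)$. Then $\hat W(t)=W(t)-ps_*t$ is a $\hat P$-Brownian motion. We use $\hat P$ only on finite horizons.

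Given a policy, set $y=Y/Z_*$, $z=\mu_0(y)$, $c=C/(AZ_*)$ and

$$dJ=\frac1{Z_*}\sum_{s\neq0}\eta_s(dL_s+dM_s),\qquad d\Xi=\frac1{Z_*}\sum_{s\neq0}(e_s-e_0)(dL_s-dM_s).$$

Then $\mu_0(d\Xi)=0$ and $\|d\Xi\|\le dJ$. For $l=1,\dots,k$, define $Q_l:R^F\to R^F$ by $(Q_ly)_s=(s-s_*)_l\,y_s$. Itô's rule gives

$$dy=Ay\,dt+\sum_lQ_ly\,d\hat W_l+d\Xi-e_0(Ac\,dt+\lambda\,dJ),\tag{3.1}$$

$$dz=A(z-c)\,dt+\mu_1(y)\cdot d\hat W-\lambda\,dJ.\tag{3.2}$$

Each $e^{-At}y_s$ is the product of a number of shares, which has finite variation, and a positive $\hat P$-martingale. Therefore

$$d(e^{-At}\|y\|)=d(\text{local martingale})+e^{-At}dJ',\qquad|dJ'|\le dJ.\tag{3.3}$$

LEMMA 3.1. *For every admissible policy and every bounded stopping time $\tau$, the premium of the policy is at least*

$$-A\,\hat E\Big[\int_0^\tau Ae^{-At}\hat U(c(t))\,dt+e^{-A\tau}\hat U\big(\ell(y(\tau))\big)\Big].$$

PROOF. By (3.2) and (3.3), the process $e^{-At}\ell(y(t))+\int_0^tAe^{-Au}c(u)\,du$ is a nonnegative local supermartingale under $\hat P$. Hence

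$$\int_\tau^\infty Ae^{-A(t-\tau)}\hat E[c(t)\mid\mathscr F(\tau)]\,dt\le\ell(y(\tau)).$$

Because $\hat U(c)\le c-1$, the expected utility is well defined. The premium of the policy equals $-A^2\int_0^\infty e^{-At}\hat E\,\hat U(c(t))\,dt$. Apply Jensen's inequality to the part of this integral after $\tau$. □

PROPOSITION 3.2. *The function $v_F$ is concave and nondecreasing in each coordinate, and a transaction cannot increase it. For $\gamma>0$, $v_F(\gamma y)$ equals $\gamma^pv_F(y)$ if $p\neq0$ and $v_F(y)+\beta^{-1}\log\gamma$ if $p=0$. Moreover,*

$$\beta^{-1}U_p(r\ell(y))\le v_F(y)\le V(\ell(y)).$$

*In particular, $v_F$ is finite and continuous on $\{\ell>0\}$, and $0\le\rho(\lambda)<\infty$.*

PROOF. The first two sentences follow from the linearity of (2.2) and (2.3), as in [23], Section 3. Here one uses that $\{\ell\ge0\}$ is a convex cone containing the nonnegative positions. The lower bound is attained by liquidating and consuming the interest. The upper bound is Lemma 3.1 with $\tau=0$. □

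**4. Dynamic programming and upper bounds.** Only one half of the principle of dynamic programming is needed.

LEMMA 4.1. *Suppose that, up to a bounded stopping time $\tau$, a policy starting from $y$ keeps $Y$ in a compact subset of $\{\ell>0\}$ and $C$ in a compact subset of $(0,\infty)$. Then*

$$v_F(y)\ge E\Big[\int_0^\tau e^{-\beta t}U_p(C(t))\,dt+e^{-\beta\tau}v_F(Y(\tau))\Big].$$

PROOF. Let $\delta>0$. By continuity, the compact set can be divided into finitely many Borel cells with the following property. The $i$th cell lies coordinatewise above a point $y^i\in\{\ell>0\}$, and $v_F\le v_F(y^i)+\delta$ on the cell. If $Y(\tau)$ is in the $i$th cell, hold the surplus $Y(\tau)-y^i$ forever. With the remainder, follow a $\delta$-optimal policy for $y^i$, driven by $W(\tau+\cdot)-W(\tau)$. The resulting policy is admissible. Let $\delta\downarrow0$. □

In the rest of this section, $F\subset S$ is finite and need not contain $0$. Define

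$$\mathscr P_F=\{\pi\in R^F;\ \mu_0(\pi)=1\},\qquad\mathscr P_F(R)=\{\pi\in\mathscr P_F;\ \|\pi\|\le R,\ |\mu_1(\pi)|\le1\}.$$

The volatility of the portfolio weights is described by the vector fields

$$\sigma_l(\pi)=Q_l\pi-\mu_1(\pi)_l\,\pi,\qquad l=1,\dots,k,$$

which are tangent to $\mathscr P_F$. Lipschitz constants on $\mathscr P_F$ refer to $\|\cdot\|$.

PROPOSITION 4.2. *Let $1\le R\le1/(4\lambda)$. There is a convex, 1-Lipschitz function $\psi$ on $\mathscr P_F$ with the following property. If $\chi$ is $C^2$ and $\psi-\chi$ has a local maximum at $\pi\in\mathscr P_F(R)$, then*

$$\frac{\rho(\lambda)}{1+K\rho(\lambda)}\le\frac{1-p}2|\mu_1(\pi)|^2+\frac\lambda2\sum_l\nabla^2\chi(\pi)[\sigma_l(\pi),\sigma_l(\pi)]+K\lambda R.\tag{4.1}$$

PROOF. Write $v=v_{F\cup\{0\}}$. On the convex set $\mathscr B=\{\pi\in\mathscr P_{F\cup\{0\}};\ \|\pi\|\le2R\}$, define $\phi$ and $\vartheta$ by

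$$v(z\pi)=V(z)-A^{p-1}z^p\phi(\pi)=V(ze^{-\vartheta(\pi)}),\qquad z>0.$$

Proposition 3.2 shows that this is possible and that $\phi$ is convex and nonnegative. We also have $\rho(\lambda)\le A\phi(e_0)$.

*Step 1. A Lipschitz bound.* Let $\pi,\pi'\in\mathscr B$ be close, and put $\delta=\lambda\|\pi'-\pi\|/(1-2\lambda R)$. Then $\lambda\|(1-\delta)\pi'-\pi\|\le\delta$. An agent at $\pi$ can therefore reach $(1-\delta)\pi'$, possibly with cash left over, so $\vartheta(\pi)\le\vartheta(\pi')-\log(1-\delta)$. Subdividing segments, we see that $\vartheta$ has Lipschitz constant $\lambda/(1-2\lambda R)$ on $\mathscr B$.

Now $\phi=-\hat U(e^{-\vartheta})$, so $d\phi/d\vartheta=e^{-p\vartheta}=1-p\phi$. With

$$w=(1+|p|\phi(e_0))(1+K\lambda R),$$

it follows that $1-p\phi\le w$ on $\mathscr B$ and that $\phi$ has Lipschitz constant $\lambda w$ there. Define

$$\psi(\pi)=\min_{\pi'\in\mathscr B}\Big\{\frac{\phi(\pi')}{\lambda w}+\|\pi-\pi'\|\Big\},\qquad\pi\in\mathscr P_F.\tag{4.2}$$

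This function is convex and 1-Lipschitz, and it equals $\phi/(\lambda w)$ on $\mathscr B\cap\mathscr P_F$.

*Step 2. The viscosity inequality.* Let $\chi$ and $\pi$ be as in the statement. Starting from $\pi$, run down every account at the proportional rate $A$ and consume the proceeds. Write $Y(t)=Z(t)\pi(t)$ with $Z=\mu_0(Y)$, and let $\bar s=s_*+\mu_1(\pi(t))$. Then $\pi(t)$ remains in $\mathscr P_F$, the consumption is $AZ(1-\lambda\|\pi(t)\|)$, and

$$dZ=Z[(r+\bar s\cdot\kappa-A)\,dt+\bar s\cdot dW],\qquad d\pi=\sum_l\sigma_l(\pi)[dW_l+(\kappa-\bar s)_l\,dt].$$

The drift of $e^{-\beta t}Z^p$ is $-e^{-\beta t}Z^p[A+\frac12p(1-p)|\mu_1|^2]$. The drift of $e^{-\beta t}V(Z)$ is $-e^{-\beta t}[U_p(AZ)+\frac12(1-p)A^{p-1}Z^p|\mu_1|^2]$.

Near $\pi$ we have $\phi\le\phi(\pi)+\lambda w(\chi-\chi(\pi))$. Insert this bound in Lemma 4.1, with $\tau$ the minimum of $t$ and the exit time from a small neighborhood of the starting point. Apply Itô's rule, divide by $t$ and let $t\downarrow0$. Since $\kappa-(1-p)\bar s=-(1-p)\mu_1$, we obtain at $\pi$

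$$A\phi\le\frac{1-p}2|\mu_1|^2(1-p\phi)+\lambda w\sum_l\Big(\frac12\nabla^2\chi[\sigma_l,\sigma_l]-(1-p)(\mu_1)_l\nabla\chi[\sigma_l]\Big)-A\hat U(1-\lambda\|\pi\|).$$

Because $\chi$ touches a 1-Lipschitz function from above, up to a constant, $|\nabla\chi(\pi)[\sigma_l]|\le\|\sigma_l\|\le KR$. The last term is at most $K\lambda R$, and $\phi(e_0)\le\phi(\pi)+\lambda wR$. Dividing by $w\ge1$, we find that $A\phi(e_0)/w$ is at most the right side of (4.1). Finally,

$$\frac{A\phi(e_0)}w\ge\frac{\rho(\lambda)}{(1+K\rho(\lambda))(1+K\lambda R)}\ge\frac{\rho(\lambda)}{1+K\rho(\lambda)}-\lambda R.\qquad\square$$

In the two corollaries below, $R$ is as in Proposition 4.2.

COROLLARY 4.3. *Let $\nu$ be a smooth probability density on $\mathscr P_F$ with support in $\mathscr P_F(R)$. There is a smooth, convex, 1-Lipschitz function $\psi$ on $\mathscr P_F$ such that*

$$\frac{\rho(\lambda)}{1+K\rho(\lambda)}\le\int\Big(\frac{1-p}2|\mu_1|^2+\frac\lambda2\sum_l\nabla^2\psi[\sigma_l,\sigma_l]\Big)\nu+K\lambda R.$$

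PROOF. By Alexandrov's theorem ([7], Section 6.4), a convex function has a second-order Taylor expansion at almost every point. At such a point of the function $\psi$ of Proposition 4.2, (4.1) holds with the Hessian of the expansion in place of $\nabla^2\chi$. Integrate against $\nu$.

The mollifications of $\psi$ are convex and 1-Lipschitz, and their Hessians converge at each of these points. By Fatou's lemma, one of them may replace $\psi$ at an additional cost of at most $\lambda R$. □

COROLLARY 4.4. *Let $\{u_j\}$ be a basis of $\{u\in R^F;\ \mu_0(u)=0\}$, and write $\sigma_l=\sum_j\sigma_l^ju_j$. Suppose $a_j>0$ and the box $\mathscr O=\{\pi^0+\sum_j\zeta_ju_j;\ |\zeta_j|\le a_j\}$ lies in $\mathscr P_F(R)$. Then*

$$\frac{\rho(\lambda)}{1+K\rho(\lambda)}\le\max_{\mathscr O}\Big(\frac{1-p}2|\mu_1|^2+\lambda\sum_{j,l}\|u_j\|\frac{(\sigma_l^j)^2}{a_j}\Big)+K\lambda R.$$

PROOF. Take $\chi=\sum_j\|u_j\|\zeta_j^2/a_j$. On the faces $|\zeta_j|=a_j$, the outward derivative of $\chi$ in $\zeta_j$ is $2\|u_j\|$, which exceeds the Lipschitz constant of $\psi$ in that variable. Thus $\psi-\chi$ attains its maximum over $\mathscr O$ at an interior point, where (4.1) applies. □

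**5. Occupation measures and lower bounds.** We summarize a nearly optimal policy by the distribution $m$ of its positions and its volume of trade $\mathscr V$.

PROPOSITION 5.1. *For every $\varepsilon\in(0,1/4]$, there is a number $\rho_0\in(0,1/16]$ with the following property. If $\rho(\lambda)<\bar\rho\le\rho_0$, then there are a finite set $F\subset S$, a measure $m$ on $R^F$ and a number $\mathscr V\geq0$ such that*

$$1-\varepsilon\le m(R^F)\le1,\qquad|\mu_0-1|\le\bar\rho^{1/4}\quad m\text{-a.e.},\tag{5.1}$$

$$\frac{1-p}2\int|\mu_1|^2\,dm+\lambda\mathscr V\le(1+\bar\rho^{1/4})^{2-p}\bar\rho,\qquad\int\|y\|\,dm\le K\mathscr V.\tag{5.2}$$

*Furthermore, if $\Phi\in C^2(R^F)$ is convex and $|\nabla\Phi(y)[u]|\le\|u\|+b|\mu_0(u)|$ for all $y$ and $u$, then*

$$\frac12\sum_l\int\nabla^2\Phi(y)[Q_ly,Q_ly]\,dm\le\mathscr V+2Ab.\tag{5.3}$$

PROOF. Choose a policy starting from $e_0$ with premium at most $\bar\rho$. Put $\delta=\bar\rho^{1/4}$, choose $t_0$ with $e^{-At_0}\le\varepsilon/2$, and let

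$$\tau=t_0\wedge\inf\{t\ge0;\ |z(t)-1|>\delta\}.$$

The process $z$ jumps only downward, and $\lambda\|y\|\le z$. Thus $y$ is bounded on $[0,\tau]$, and the stochastic integrals below have expectation zero. Define

$$m(\cdot)=A\hat E\int_0^\tau e^{-At}1_{\{y(t)\in\,\cdot\,\}}\,dt,\qquad\mathscr V=A\hat E\Big[\int_{[0,\tau]}e^{-At}dJ+e^{-A\tau}\|y(\tau)\|\Big].$$

Apply Itô's rule to $e^{-At}\hat U(z(t))$ on $[0,\tau)$. Use the concavity of $\hat U$ at each jump and in the final passage from $z(\tau-)$ to

$$\ell(y(\tau))=z(\tau-)-\lambda\,\Delta J(\tau)-\lambda\|y(\tau)\|.$$

With $h(x)=x-1-\hat U(x)\ge0$, we have $\hat U(z)+\hat U'(z)(c-z)-\hat U(c)=z^ph(c/z)$. Lemma 3.1 therefore gives

$$\bar\rho\ge A^2\hat E\int_0^\tau e^{-At}z^ph(c/z)\,dt+(1+\delta)^{p-2}\Big[\frac{1-p}2\int|\mu_1|^2dm+\lambda\mathscr V\Big].\tag{5.4}$$

This proves the first part of (5.2). By (3.3), $\hat E[e^{-A(t\wedge\tau)}\|y(t\wedge\tau)\|]\le\mathscr V/A$. Integration over $t\in[0,t_0]$ proves the second part.

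The convex function $h$ satisfies $h(1)=h'(1)=0<h''(1)$, so $|x-1|\le K(h(x)+\sqrt{h(x)})$. From (3.2) and (5.4) we obtain $\hat E|z(\tau)-1|\le K\sqrt{\bar\rho}$. On $\{\tau<t_0\}$ we have $|z(\tau)-1|\ge\delta$. Collecting these estimates, we have

$$\hat P\{\tau<t_0\}\le K\bar\rho^{1/4},\qquad\hat E\Big[\int_0^\tau|\mu_1(y)|^2dt+\lambda J(\tau)\Big]\le K\bar\rho.\tag{5.5}$$

The mass of $m$ is $1-\hat Ee^{-A\tau}$, so (5.1) holds when $\rho_0$ is small.

For (5.3) we may assume $\Phi(0)=0$. Convexity then gives $\nabla\Phi(y)[y]\ge\Phi(y)$. Itô's rule, (3.1) and convexity at the jumps yield

$$\frac1{2A}\sum_l\int\nabla^2\Phi[Q_ly,Q_ly]\,dm\le\hat E\Big[e^{-A\tau}\Phi(y(\tau))-\Phi(e_0)+\int_{[0,\tau]}e^{-At}\big(dJ+b(Ac\,dt+\lambda\,dJ)\big)\Big].$$

Here $\Phi(y(\tau))\le\|y(\tau)\|+bz(\tau)$ and $\Phi(e_0)\ge-b$. By (3.2),

$$\hat E\Big[e^{-A\tau}z(\tau)+\int_{[0,\tau]}e^{-At}(Ac\,dt+\lambda\,dJ)\Big]=1.$$

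Inequality (5.3) follows. □

The next lemma is the source of the powers of 2 in all our results.

LEMMA 5.2. *Let $h_1,\dots,h_n$ be nonnegative measurable functions on a space with measure $m$, and let $\alpha,B>0$. Assume*

$$\int h_1^2\,dm\le\alpha^2B^2,\qquad\int_{\{h_j\le\xi\}}h_{j+1}^2\,dm\le B\xi\quad\forall\xi>0,\ j<n.$$

*Then for every $\gamma\in(0,1)$, outside a set of measure at most $\gamma$,*

$$h_j\le\frac4\gamma\,2^{n-j}B\,\alpha^{2^{1-j}},\qquad j=1,\dots,n.$$

PROOF. Put $\gamma_j=\gamma2^{j-n-1}$. The asserted bound is $\xi_j=2B\alpha^{2^{1-j}}/\gamma_j$. Chebyshev's inequality gives $m\{h_1>\xi_1\}\le\gamma_1$ and

$$m\{h_j\le\xi_j,\ h_{j+1}>\xi_{j+1}\}\le B\xi_j/\xi_{j+1}^2=\gamma_{j+1}.$$

The sum of the $\gamma_j$ is less than $\gamma$. □

From now on we write

$$\Omega\triangleq1+\rho(\lambda)/\lambda.$$

COROLLARY 5.3. *Suppose $\lambda\Omega\le\rho_0$, and let $m$ be given by Proposition 5.1 with $\bar\rho=\lambda\Omega$. Then*

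$$\int|\mu_1|^2dm\le K\lambda\Omega,\qquad\int\sum_s|y_s|\,dm\le K\Omega.\tag{5.6}$$

*If $q$ maps $S$ into the unit ball of a Euclidean space, then*

$$\int_{\{|y(q)|\le\xi\}}\big|y\big((s-s_*)\otimes q\big)\big|^2dm\le K\Omega\xi\qquad\forall\xi>0.\tag{5.7}$$

*For every $n\ge1$ and $\gamma\in(0,1)$, outside a set of measure at most $\gamma$,*

$$|\mu_j(y)|\le\frac K\gamma\,2^nd^j\,\Omega\,(\lambda/\Omega)^{2^{-j}},\qquad j=1,\dots,n.\tag{5.8}$$

PROOF. We have $\mathscr V\le K\Omega$ and $\sum_s|y_s|\le\mu_0(y)+2\|y\|$, so (5.6) follows from (5.1) and (5.2).

The function $\Phi(y)=\frac12(\xi^2+|y(q)|^2)^{1/2}$ may be used in (5.3) with $b=1/2$, because $|u(q)|\le2\|u\|+|\mu_0(u)|$. The Hessian of $x\mapsto(\xi^2+|x|^2)^{1/2}$ is at least $1/(3\xi)$ times the identity on $\{|x|\le\xi\}$. Also $\sum_l|(Q_ly)(q)|^2=|y((s-s_*)\otimes q)|^2$. This proves (5.7).

Taking $q=((s-s_*)/d)^{\otimes j}$, we see that Lemma 5.2 applies to $h_j=d^{-j}|\mu_j|$, with $B=K\Omega$ and $\alpha=(\lambda/\Omega)^{1/2}$. This gives (5.8). □

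Let $q(s)=\sum_{j=0}^nc_j\cdot(s-s_*)^{\otimes j}$ be a polynomial with $q(s_*)=1$, and define $\Gamma(q)=\sum_{j=0}^nd^j|c_j|$. Take $\varepsilon=\gamma=1/4$ in Corollary 5.3. There is a point $y$ at which (5.8) holds, $\mu_0(y)\ge1/2$ and $\sum_s|y_s|\le K\Omega$. Since $\mu_0(y)=y(q)-\sum_{j\ge1}c_j\cdot\mu_j(y)$, we conclude that

$$1\le K\Omega\Big[\max_S|q|+2^n\Gamma(q)(\lambda/\Omega)^{2^{-n}}\Big]\qquad\text{whenever }\lambda\Omega\le\rho_0.\tag{5.9}$$

PROPOSITION 5.4. *In every market, $\rho(\lambda)\ge\lambda/K$. If $s_*\in S$, then $\rho(\lambda)\le K\lambda$ for small $\lambda$. If $s_*\notin S$, then $\rho(\lambda)/\lambda\to\infty$ as $\lambda\downarrow0$. If a polynomial $q$ of degree $n$ vanishes on $S$ and $q(s_*)=1$, then*

$$\rho(\lambda)\ge\frac{\lambda^{1-1/(2^n-1)}}{K\,4^n\,\Gamma(q)^2}.\tag{5.10}$$

PROOF. Integrate the inequality $\mu_0(y)|s_*|\le|\mu_1(y)|+K\|y\|$ against the measure of Proposition 5.1. This gives $|s_*|\le K(\sqrt{\bar\rho}+\bar\rho/\lambda)$. Letting $\bar\rho\downarrow\rho(\lambda)$ proves the first assertion when $\rho(\lambda)<\rho_0$. In the other case it is trivial.

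If $s_*\in S$, the agent can buy that asset and sell it at the proportional rate $A$. The resulting utility is at least $V((1-\lambda\bar\eta)/(1+\lambda\bar\eta))$, which proves the second assertion.

If $s_*\notin S$, the polynomials $q=(1-|s-s_*|^2/d^2)^i$ tend to zero uniformly on $S$ as $i\to\infty$. For each of them, (5.9) gives $\liminf_{\lambda\downarrow0}\Omega\ge1/(K\max_S|q|)$. This proves the third assertion.

For (5.10), the first assertion shows that $\lambda\Omega\le K\rho(\lambda)$, so we may assume $\lambda\Omega\le\rho_0$. Then (5.9) reads

$$\Omega^{1-2^{-n}}\ge\frac{\lambda^{-2^{-n}}}{K2^n\Gamma(q)}.$$

Raise this to the power $1/(1-2^{-n})$, which is at most 2. □

**6. The liquidity premium in a finite market.** In this section $S$ is fixed and contains $n$ risky assets, and $s_*\notin S$. We take $F=S$ and allow constants to depend on $S$.

Let $D$ be the least degree of a real polynomial which vanishes on $S$ but not at $s_*$. An affine function vanishing on $S$ vanishes on its span, so $D\ge2$. A product of $n+1$ affine functions shows that $D\le n+1$.

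By the definition of $D$, the value $q(s_*)$ of a polynomial of degree less than $D$ is a linear function of its restriction to $S$. We may therefore fix $\pi_*\in R^S$ with

$$\mu_0(\pi_*)=1,\qquad\mu_j(\pi_*)=0\quad(1\le j<D).\tag{6.1}$$

This portfolio plays the role of the magic point of [9].

Let $H_j=\{u\in R^S;\ \mu_i(u)=0\text{ for }0\le i<j\}$ and $H=H_1$. Polynomials of degree $n$ interpolate arbitrary data on $S$, so $H_{n+1}=\{0\}$. Choose a complement $X_j$ of $H_{j+1}$ in $H_j$; some of these may be trivial. Then $\mu_j$ is injective on $X_j$, and

$$R^S=R\pi_*\oplus X_1\oplus\dots\oplus X_n.$$

Let $\Pi_j$ be the corresponding projection onto $X_j$. For $x\in H$, write $x_j=\Pi_jx$ and $x_{n+1}=0$. We denote differentiation in $x_j$ by $\nabla_j$. For $1\le j\le n$, define

$$b_{jl}(x)=\begin{cases}\Pi_jQ_lx_{j+1},&j\ne D-1,\\ \Pi_jQ_l(\pi_*+x_{j+1}),&j=D-1.\end{cases}$$

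A *nested potential* is a family $f=(f_1,\dots,f_n)$ of smooth functions on $H$ such that $f_j$ depends only on $x_j,\dots,x_n$, $f_j$ is convex in $x_j$, and

$$\sum_j\nabla_jf_j(x)[u_j]\le\|u\|\qquad\forall x,u\in H.$$

For a compactly supported probability measure $m$ on $H$, define

$$\mathscr T(m)=\sup_f\ \frac12\sum_{j,l}\int\nabla_j^2f_j[b_{jl},b_{jl}]\,dm,$$

where the supremum is over nested potentials. This quantity represents the turnover needed to maintain the distribution $m$. Taking the infimum over all such measures, set

$$\Lambda\triangleq\inf_m\Big\{\frac{1-p}2\int|\mu_1(x_1)|^2\,dm+\mathscr T(m)\Big\}.\tag{6.2}$$

THEOREM 6.1. *Let $S$ be a finite market with $s_*\notin S$. Then $0<\Lambda<\infty$ and*

$$\lim_{\lambda\downarrow0}\frac{\rho(\lambda)}{\lambda^{1-1/(2^D-1)}}=\Lambda.$$

The upper and lower limits are treated in separate lemmas. Both use the scales

$$\omega=\lambda^{-1/(2^D-1)},\qquad a_j=\omega^{1-2^{D-j}}\quad(j\ge1).$$

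These satisfy

$$a_1^2=\lambda\omega,\qquad a_{j+1}^2=\omega a_j,\qquad a_D=1,\qquad\frac{a_j}{a_{j+1}}\to0,\qquad\frac{a_j}\omega\to0\tag{6.3}$$

as $\lambda\downarrow0$. We give $R^S$ the coordinates $(z,x)\in R\times H$ defined by

$$y=z\pi_*+\sum_ja_jx_j.\tag{6.4}$$

Then $\mu_1(y)=a_1\mu_1(x_1)$. Because $Q_lH_{i+1}\subset H_i$,

$$\frac{\Pi_jQ_ly}{a_{j+1}}=\frac z{a_{j+1}}\Pi_jQ_l\pi_*+\sum_{i\le j+1}\frac{a_i}{a_{j+1}}\Pi_jQ_lx_i.$$

By (6.1), $Q_l\pi_*\in H_{D-1}$, so the first term vanishes for $j<D-1$. For $j\ge D$ it tends to zero, because $a_{j+1}\to\infty$. Hence

$$a_{j+1}^{-1}\Pi_jQ_ly\to b_{jl}(x)\qquad\text{as }\lambda\downarrow0,\ z\to1,\tag{6.5}$$

in the sense of convergence of the coefficients of polynomials in $x$.

LEMMA 6.2. *We have $\limsup_{\lambda\downarrow0}\rho(\lambda)/(\lambda\omega)\le\Lambda<\infty$.*

PROOF. If $m$ has a smooth density, integration by parts shows that $\mathscr T(m)<\infty$. Thus $\Lambda<\infty$.

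*Step 1. Choice of a density.* Fix a compactly supported probability measure $m$ and a number $\delta\in(0,1)$. Let $\varphi$ be a product of standard mollifiers on the spaces $X_j$, the $j$th having radius $\delta^j$, and set $\nu=m*\varphi$.

Transport $\nu$ to $\mathscr P_S$ by (6.4) with $z=1$. For small $\lambda$, the resulting density has support in $\mathscr P_S(R)$ with $R=O(1+a_n)=o(\omega)$. Let $\psi^\lambda$ be the function provided by Corollary 4.3. Define

$$I^\lambda=\frac1{2\omega}\sum_l\int\nabla^2\psi^\lambda[\sigma_l,\sigma_l]\,\nu(x)\,dx,$$

where the integrand is evaluated at $\pi=\pi_*+\sum_ja_jx_j$. The corollary gives

$$\frac1{\lambda\omega}\cdot\frac{\rho(\lambda)}{1+K\rho(\lambda)}\le\frac{1-p}2\int|\mu_1(x_1)|^2\nu(x)\,dx+I^\lambda+o(1).$$

It therefore suffices to prove

$$\limsup_{\lambda\downarrow0}I^\lambda\le\mathscr T(m)+K\delta,\tag{6.6}$$

where $K$ may depend on $m$ but not on $\delta$.

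*Step 2. Passage to the limit.* Let $g^\lambda(x)$ be the linear form $\nabla\psi^\lambda(\pi)$ on $H$, and let $g_j^\lambda$ be its restriction to $X_j$. Then $g^\lambda[u]\le\|u\|$, and $\nabla_jg_i^\lambda$ is $a_j$ times the $(i,j)$ block of $\nabla^2\psi^\lambda$.

Put $b_{jl}^\lambda=a_{j+1}^{-1}\Pi_j\sigma_l(\pi)$. Since $\Pi_j\sigma_l=\Pi_jQ_l\pi-a_1a_j\mu_1(x_1)_l\,x_j$, (6.5) shows that $b_{jl}^\lambda\to b_{jl}$ as polynomials. By (6.3),

$$I^\lambda=\frac12\sum_{j,l}\int\nabla_jg_j^\lambda[b_{jl}^\lambda,b_{jl}^\lambda]\,\nu\,dx+\sum_{i<j}\sum_l\frac{a_{i+1}}{a_{j+1}}\int\nabla_jg_i^\lambda[b_{il}^\lambda,b_{jl}^\lambda]\,\nu\,dx.$$

Integration by parts shows that each integral is bounded as $\lambda\downarrow0$. The terms with $i<j$ thus tend to zero.

Take a sequence along which $I^\lambda$ tends to its upper limit and $g^\lambda$ converges weak-star in $L^\infty(H)$ to some $g$. Because $b_{jl}$ does not depend on $x_j$,

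$$\lim I^\lambda=-\frac12\sum_{j,l}\iint g_j(x+u)[b_{jl}(x+u)]\ \nabla_j\varphi(u)[b_{jl}(x+u)]\,du\,m(dx).\tag{6.7}$$

*Step 3. Identification of a nested potential.* Let $\bar g(x)=\int g(x+u)\varphi(u)\,du$. For $i<j$, the derivative $\nabla_ig_j^\lambda$ is $a_i/a_j$ times the transpose of $\nabla_jg_i^\lambda$, so it tends to zero in the sense of distributions. Hence $\bar g_j$ depends only on $x_j,\dots,x_n$.

Also $\nabla_j\bar g_j$ is symmetric and nonnegative definite, and $\bar g[u]\le\|u\|$, because these properties hold for $g^\lambda$. It follows that

$$f_j(x)=\int_0^1\bar g_j(tx_j,x_{j+1},\dots,x_n)[x_j]\,dt$$

defines a nested potential with $\nabla_jf_j=\bar g_j$.

The function $b_{jl}$ depends only on $x_{j+1}$, so $|b_{jl}(x+u)-b_{jl}(x)|\le K\delta^{j+1}$ on the support of $\varphi$. Moreover, $\int|\nabla_j\varphi|\le K\delta^{-j}$. Replacing $b_{jl}(x+u)$ by $b_{jl}(x)$ therefore changes (6.7) by at most $K\delta$. After this replacement, the right side is

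$$\frac12\sum_{j,l}\int\nabla_j^2f_j[b_{jl},b_{jl}]\,dm\le\mathscr T(m).$$

This proves (6.6). □

LEMMA 6.3. *We have $\liminf_{\lambda\downarrow0}\rho(\lambda)/(\lambda\omega)\ge\Lambda$.*

PROOF. Work along a sequence which realizes the lower limit. By Lemma 6.2, $\Omega\le K\omega$. Fix $\varepsilon\in(0,1/4]$, and let $m^\lambda$ and $\mathscr V^\lambda$ be given by Proposition 5.1 with $\bar\rho=\lambda\Omega$.

*Step 1. Tightness.* By (5.8), outside a set of $m^\lambda$-measure at most $\gamma$,

$$|\mu_j(y)|\le\frac K\gamma\,\omega^{1-2^{-j}}\lambda^{2^{-j}}=\frac K\gamma\,a_j,\qquad1\le j\le n.$$

In the coordinates (6.4), $\mu_j(y)=z\mu_j(\pi_*)+\sum_{i\le j}a_i\mu_j(x_i)$. The first term is zero for $j<D$ and is $O(a_j)$ for $j\ge D$. Since $\mu_j$ is injective on $X_j$, induction on $j$ gives $|x_j|\le K/\gamma$ outside the same set.

The distributions of $x$ under $m^\lambda$ are therefore tight. Along a subsequence they converge weakly to a measure $m^0$ of mass at least $1-\varepsilon$. Choose a continuous, compactly supported function $\zeta:H\to[0,1]$ with $M\triangleq\int\zeta\,dm^0\ge1-2\varepsilon$, and let $m=\zeta m^0/M$.

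*Step 2. Convex test functions.* Let $\mathscr O$ be a closed ball of $H$ whose interior contains the support of $\zeta$. Given a nested potential $f$ and a number $\delta>0$, define

$$\Psi^\lambda\Big(\sum_ja_jx_j\Big)=\sum_ja_j\big(f_j(x)+\delta|x_j|^2\big),\qquad x\in\mathscr O.$$

Recall that $f_j$ does not depend on $x_i$ for $i<j$, and that $a_j/a_i\to0$ for $i>j$. Uniformly for $x\in\mathscr O$, we thus have

$$\nabla\Psi^\lambda[u]=\sum_j\big(\nabla_jf_j[u_j]+2\delta\,x_j\cdot u_j\big)+o(1)|u|,$$

$$\nabla^2\Psi^\lambda\Big[\sum_j\sqrt{a_j}\,u_j,\sum_j\sqrt{a_j}\,u_j\Big]=\sum_j\big(\nabla_j^2f_j[u_j,u_j]+(2\delta+o(1))|u_j|^2\big).\tag{6.8}$$

For small $\lambda$, it follows that $\Psi^\lambda$ is convex on its convex domain and has Lipschitz constant at most $1+K\delta$. Here $K$ depends on $\mathscr O$ but not on $\delta$. Extend $\Psi^\lambda$ to $H$ as in (4.2), preserving both properties.

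Apply (5.3), with $b=\|\pi_*\|$, to mollifications of

$$\Phi(y)=(1+K\delta)^{-1}\Psi^\lambda(y-\mu_0(y)\pi_*).$$

The integrand in (5.3) is nonnegative, so we may multiply it by $\zeta(x)$. The mollification can then be removed, because $\Psi^\lambda$ is smooth near the points where $x$ lies in the support of $\zeta$. At these points, (5.1), (6.3) and (6.5) give

$$\Pi_jQ_ly=\sqrt{\omega a_j}\,\big(b_{jl}(x)+o(1)\big)$$

uniformly. From (6.8) we conclude that

$$(1+K\delta)\liminf\frac{\mathscr V^\lambda}\omega\ge\frac M2\sum_{j,l}\int\nabla_j^2f_j[b_{jl},b_{jl}]\,dm.$$

*Step 3. Conclusion.* Let $\delta\downarrow0$ and take the supremum over $f$ to obtain $\liminf\mathscr V^\lambda/\omega\ge M\mathscr T(m)$. Since $|\mu_1(y)|^2=\lambda\omega|\mu_1(x_1)|^2$, (5.2) now gives

$$\liminf\frac{\rho(\lambda)+\lambda}{\lambda\omega}\ge M\Big[\frac{1-p}2\int|\mu_1(x_1)|^2dm+\mathscr T(m)\Big]\ge(1-2\varepsilon)\Lambda.$$

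Because $\omega\to\infty$ and $\varepsilon$ is arbitrary, the lemma follows. □

PROOF OF THEOREM 6.1. The two lemmas give the limit and its finiteness. Inequality (5.10), applied to a polynomial of degree $D$, shows that the limit is positive. □

REMARK 6.4. Consider one stock with volatility $\sigma$, weight $\eta=1$ and Merton proportion $\theta_*\ne1$. Here $D=2$, and $H$ is a line parametrized by the holding $x$ in the stock. If $m$ has a bounded density, then $\mathscr T(m)$ is $\sigma^2\theta_*^2(1-\theta_*)^2$ times the essential supremum of that density. Otherwise $\mathscr T(m)=\infty$. The minimizer in (6.2) is therefore uniform on an interval $[-a,a]$, and

$$\Lambda=\min_{a>0}\Big\{\frac{(1-p)\sigma^2a^2}6+\frac{\sigma^2\theta_*^2(1-\theta_*)^2}{2a}\Big\}=\sigma^2\Big(\frac9{32}(1-p)\theta_*^4(1-\theta_*)^4\Big)^{1/3}.$$

This is the constant of [12].

REMARK 6.5. If the covariance matrix is invertible, then $S$ is the vertex set of a simplex. Since $s_*\notin S$, some barycentric coordinate $x$ has $x(s_*)\notin\{0,1\}$, and the polynomial $x(x-1)$ shows that $D=2$.

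At the other extreme, if all $n$ risky assets lie on the line $R\kappa$, then $D=n+1$. Every $D\ge2$ therefore occurs. One stock and one redundant asset give the exponent $6/7$, and a second redundant asset gives $14/15$.

**7. A continuum of funds.** Now let $S$ be convex, and suppose $s_*\notin S$. Define the least gross exposure needed to reach $s_*$ by

$$G\triangleq\min\Big\{\sum_s|\pi_s|;\ \pi\text{ finitely supported on }S,\ \sum_s\pi_s=1,\ \sum_s\pi_ss=s_*\Big\}.$$

The money market is included in these sums. For example, let $S$ consist of all long-only, constant-proportion funds formed from the money market and from stocks with invertible covariance matrix. Then $G$ is the sum of the absolute values of the Merton proportions.

The number $G$ is the norm of $(1,s_*)$ for the norm whose unit ball is the convex hull of $\pm(\{1\}\times S)$. Because $S$ is compact and convex, the minimum is attained, $G>1$, and there are distinct points $s^\pm\in S$ with

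$$s_*=\frac{1+G}2s^++\frac{1-G}2s^-.\tag{7.1}$$

A supporting functional of the unit ball provides an affine function $x$ with

$$|x|\le1\ \text{ on }S,\qquad x(s_*)=G.\tag{7.2}$$

This reduction to one dimension is familiar from the extremal theory of polynomials on convex sets [21].

THEOREM 7.1. *Let $S$ be a convex market with $s_*\notin S$, and put $g=\log_2(G+\sqrt{G^2-1})$. There is a constant $K$ such that, for all sufficiently small $\lambda$,*

$$K^{-1}\lambda\,(\log(1/\lambda))^g\le\rho(\lambda)\le K\lambda\,(\log(1/\lambda))^g.$$

The upper bound comes from a construction which will be used again in Section 8. Let $T_j$ be the Chebyshev polynomials [20]. They satisfy $T_j(\cos\vartheta)=\cos j\vartheta$ and $T_{j+1}=2xT_j-T_{j-1}$. For $G>1$,

$$\tfrac12\,2^{gj}\le T_j(G)\le2^{gj}.\tag{7.3}$$

LEMMA 7.2. *Let $s^+\neq s^-$ satisfy (7.1) for some real number $G\ge-1$. Put*

$$n=\lceil\log_2\log_2(1/\lambda)\rceil+1,$$

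*and let $n<N\le2n$. Suppose that a market, not necessarily convex, contains the assets $\frac12(1+x_i)s^++\frac12(1-x_i)s^-$, where $x_1,\dots,x_N$ are the zeros of $T_N$. Then for sufficiently small $\lambda$:*

(i) *if $|G|\le1$, then $\rho(\lambda)\le K\lambda N/(N-n)$, uniformly in $G$;*

(ii) *if $G>1$ and $N=n+1$, then $\rho(\lambda)\le K\lambda T_N(G)$, where $K$ may depend on $G$.*

PROOF. Let $F$ consist of these $N$ assets, and identify each with the corresponding zero $x_i$. For $1\le j<N$, define $u_j\in R^F$ by $(u_j)_i=2T_j(x_i)/N$. Discrete orthogonality gives $u_j(T_i)=\delta_{ij}$ for $0\le i\le N$. Thus the $u_j$ form a basis of the space of trades, the $j$th coordinate of a trade $u$ is $u(T_j)$, and $\|u_j\|\le2\bar\eta$.

*Step 1. Choice of the box.* Define the de la Vallée Poussin weights and a central portfolio by

$$w_j=\frac{(N-j)^+-(n-j)^+}{N-n},\qquad\pi_i^0=\frac1N\Big(1+2\sum_{j=1}^{N-1}w_jT_j(G)T_j(x_i)\Big).$$

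Put $\Theta=\max_{0\le j\le N}|T_j(G)|$ and $\delta=\Theta/(N-n)$. Set

$$a_j=\delta\quad(n\le j\le N),\qquad a_{n-i}=\delta\,2^{1-i-2^i}\quad(1\le i<n).$$

This sequence is nondecreasing, and

$$a_1\le\lambda\Theta,\qquad\sum_{j<N}a_j\le2\Theta,\qquad\sum_{j<N}\frac{a_{j+1}^2}{a_j}\le9\Theta.\tag{7.4}$$

We apply Corollary 4.4 to the box of portfolios $\pi=\pi^0+\sum_{j<N}\zeta_ju_j$ with $|\zeta_j|\le a_j$.

*Step 2. The volatility.* With $\zeta_0=\zeta_N=0$, we have $\pi(T_j)=w_jT_j(G)+\zeta_j$ for $0\le j\le N$. In particular, $\mu_1(\pi)=\frac12\zeta_1(s^+-s^-)$. The coordinate $\sigma_l^j$ equals $\frac12(s^+-s^-)_l$ times

$$\tfrac12\big[\pi(T_{j+1})+\pi(T_{j-1})\big]-\pi(T_1)\pi(T_j)=\tfrac12(\zeta_{j+1}+\zeta_{j-1})-G\zeta_j-\zeta_1\pi(T_j)+\varepsilon_j,$$

where

$$\varepsilon_j=\tfrac12(w_{j+1}-w_j)T_{j+1}(G)+\tfrac12(w_{j-1}-w_j)T_{j-1}(G).$$

We have $\varepsilon_j=0$ for $j<n$ and $|\varepsilon_j|\le\delta$ for $j\ge n$. Also $|\pi(T_j)|\le2\Theta$. Hence $|\sigma_l^j|\le K(a_{j+1}+\Theta a_1)$, and (7.4) gives

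$$\frac{1-p}2|\mu_1|^2+\lambda\sum_{j,l}\|u_j\|\frac{(\sigma_l^j)^2}{a_j}\le K\lambda\Theta\,(1+\lambda N\Theta^2).$$

Since $N\Theta^2$ is bounded by a power of $\log(1/\lambda)$, the right side is at most $K\lambda\Theta$ for small $\lambda$.

*Step 3. The size of the positions.* On the box, $\|\pi\|\le\bar\eta(\sum_i|\pi_i^0|+4\Theta)$. In case (ii), $\Theta=T_N(G)$, and (7.3) gives

$$\sum_i|\pi_i^0|\le1+2\sum_{j=1}^nT_j(G)\le K\Theta.$$

In case (i), $\Theta=1$. For each integer $M\le N$, the positivity of the Fejér kernel shows that the numbers

$$M+2\sum_{j=1}^{M-1}(M-j)T_j(G)T_j(x_i),\qquad i=1,\dots,N,$$

are nonnegative. Their average is $M$. The vector $N(N-n)\pi^0$ is the difference of the cases $M=N$ and $M=n$, so $\sum_i|\pi_i^0|\le(N+n)/(N-n)$.

We may therefore take $R=KN/(N-n)$ in case (i) and $R=K\Theta$ in case (ii). In both cases $\lambda R\to0$, and $|\mu_1|\le1$ on the box for small $\lambda$. Corollary 4.4 completes the proof. □

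PROOF OF THEOREM 7.1. The upper bound follows from Lemma 7.2(ii) and (7.3). It shows in particular that $\lambda\Omega\to0$, so Corollary 5.3 applies with $\varepsilon=1/4$.

Let $x$ be the affine function in (7.2), and define

$$q_j=\frac{(x-G)T_{j-1}(x)}{G+1},\qquad h_j(y)=\Omega\wedge\max_{i\le j}|y(q_i)|,\qquad j\ge1.$$

Then $|q_j|\le1$ on $S$, and

$$q_2=(x-G)q_1+Gq_1,\qquad q_{j+1}=2(x-G)q_j+2Gq_j-q_{j-1}\quad(j\geq2).$$

The function $x-G$ is linear in $s-s_*$. For $\xi<\Omega$, we therefore have

$$h_{j+1}\le(2G+1)\xi+K\big|y((s-s_*)q_j)\big|\qquad\text{on }\{h_j\le\xi\}.$$

By (5.7), $\int_{\{h_j\le\xi\}}h_{j+1}^2\,dm\le K\Omega\xi$. For $\xi\ge\Omega$, the same bound follows from $h_{j+1}\le\Omega$. Finally, (5.6) gives $\int h_1^2\,dm\le K\lambda\Omega$.

Lemma 5.2 thus applies with $B=K\Omega$, $\alpha=\sqrt\lambda$ and $\gamma=1/4$, where $K$ does not depend on the length $n$ of the sequence. Using (5.1) and (5.6) as well, we find a point $y$ such that

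$$\mu_0(y)\ge\tfrac12,\qquad\sum_s|y_s|\le K\Omega,\qquad h_j(y)\le K_1\Omega\,2^{n-j}\lambda^{2^{-j}}\quad(j\le n).$$

Fix $\delta>0$ with $K_1\delta<1$ and $2\delta\le1/(4G+2)$. Let $n$ be the largest integer for which $\lambda^{2^{-n}}\le\delta$, so that $2^n\ge K^{-1}\log(1/\lambda)$. Since $2^{n-j}\ge n-j+1$, we obtain $h_j(y)<\Omega(4G+2)^{j-n}$. The truncation at $\Omega$ is thus inactive, and

$$|y(q_j)|\le\Omega(4G+2)^{j-n},\qquad j\le n.$$

Now put $E_j=y(T_j(x))-\mu_0(y)T_j(G)$. Then $E_0=0$, $E_1=(G+1)y(q_1)$, and

$$E_{j+1}=2GE_j-E_{j-1}+2(G+1)y(q_{j+1}).$$

Consequently,

$$|E_n|\le2(G+1)\sum_{j=1}^n(2G+1)^{n-j}|y(q_j)|\le4(G+1)\Omega.$$

Because $|T_n(x)|\le1$ on $S$,

$$\tfrac12T_n(G)\le\sum_s|y_s|+|E_n|\le K\Omega.$$

By (7.3), $\Omega\ge K^{-1}(\log(1/\lambda))^g$, which gives the lower bound. □

REMARK 7.3. With one stock, all long-only constant-proportion funds and Merton proportion $\theta_*>1$, we have $G=2\theta_*-1$. Thus $g=2\log_2(\sqrt{\theta_*}+\sqrt{\theta_*-1})$. For $\theta_*=9/8$, the premium has order $\lambda\log(1/\lambda)$. For $0<\theta_*\le1$ it has order $\lambda$, by Proposition 5.4.

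**8. The number of funds.** Consider agents whose parameters $p$ fill an interval $[p_1,p_2]$, where $p_1<p_2<1$. Suppose that Standing Assumption 2.1 holds for each of them, and write $\rho(\lambda;p)$ for the premium. Their vectors $s_*=\kappa/(1-p)$ fill a segment $\mathscr I$. Without transaction costs, any one fund on this segment serves them all.

THEOREM 8.1. *Let $\bar s>0$ and $0<\varepsilon<1$. There are constants $K$ and $\lambda_0>0$ such that the following hold for $\lambda\le\lambda_0$.*

(i) *There is a market with at most $(1+\varepsilon)\log_2\log(1/\lambda)$ risky assets, all in $\mathscr I$, for which*

$$\sup_{p_1\le p\le p_2}\rho(\lambda;p)\le K\lambda.$$

(ii) *In every market with $n$ risky assets, each satisfying $|s|\le\bar s$,*

$$\sup_{p_1\le p\le p_2}\rho(\lambda;p)\ge K^{-n}\lambda^{1-1/(2^{n+1}-1)}.\tag{8.1}$$

*If $n\le(1-\varepsilon)\log_2\log(1/\lambda)$, this supremum is at least $\lambda\exp\big(\frac14(\log(1/\lambda))^\varepsilon\big)$.*

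PROOF. For (i), let $s^\pm$ be the endpoints of $\mathscr I$. Every agent then satisfies (7.1) with some $G\in[-1,1]$. Apply Lemma 7.2(i) with $N=\lceil(1+\varepsilon/2)n\rceil$, where $n$ is as in that lemma. The assets it prescribes do not depend on the agent, and its constants are uniform in $p$.

For (ii), let $e=\kappa/|\kappa|$. A monic polynomial of degree $n+1$ has modulus at least $(|\mathscr I|/4)^{n+1}$ somewhere on any interval of length $|\mathscr I|$; see [20]. Hence there is an agent for whom

$$\prod_{s'\in S}|e\cdot(s_*-s')|\ge(|\mathscr I|/4)^{n+1}.$$

For this agent, the polynomial

$$q(s)=\prod_{s'\in S}\Big(1+\frac{e\cdot(s-s_*)}{e\cdot(s_*-s')}\Big)$$

has degree $n+1$, vanishes on $S$ and equals 1 at $s_*$. Moreover,

$$\Gamma(q)\le\prod_{s'\in S}\frac{2d}{|e\cdot(s_*-s')|}\le\Big(\frac{8d}{|\mathscr I|}\Big)^{n+1}.$$

Inequality (8.1) follows from (5.10).

If $2^n\le(\log(1/\lambda))^{1-\varepsilon}$, then $\lambda^{-1/(2^{n+1}-1)}\ge\exp(\frac12(\log(1/\lambda))^\varepsilon)$, whereas $K^n$ is bounded by a power of $\log(1/\lambda)$. This proves the last assertion. □

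**9. Managed funds.** One might hope to serve all agents with a fixed number of funds by letting the funds vary their volatilities. We show that this is impossible when the volatilities are bounded.

Let the market consist of the money market and $n\ge1$ risky assets with prices $P_1,\dots,P_n$. These satisfy (2.1) with progressively measurable volatilities $s_i(t)$, where $|s_i(t)|\le\bar s$. The volatilities may depend on $\lambda$ and on the agents to be served. Policies and premia are defined as before.

THEOREM 9.1. *Let $p_0,\dots,p_n$ be distinct numbers less than 1, each satisfying Standing Assumption 2.1, and put $\gamma=2^{-(n^2+n+3)}/(n+1)$. There are constants $K$ and $\lambda_0>0$, which depend on the volatility processes only through $\bar s$, such that*

$$\max_{0\le j\le n}\rho(\lambda;p_j)\ge K^{-1}\lambda^{1-\gamma}\qquad\forall\lambda\le\lambda_0.$$

PROOF. Put $\Omega=1+\max_j\rho(\lambda;p_j)/\lambda$ and $\bar\rho=\lambda\Omega$. We may assume that $\bar\rho$ is below a small constant, for otherwise the assertion is trivial. For each agent choose a policy with premium at most $\bar\rho$. A subscript $j$ refers to the $j$th agent. Thus $Z_j$ is that agent's frictionless wealth, whose volatility is $\theta_j\kappa$ with $\theta_j=1/(1-p_j)$.

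*Step 1. Localization.* The proofs of Lemma 3.1 and of (5.5) do not use the constancy of the volatilities. Hence (5.5) holds for each agent with $t_0=1$, the moment $\mu_1$ being computed from the current volatilities. On $\mathscr F(1)$, the Cauchy–Schwarz inequality gives $P\le K\hat P_j^{1/2}$.

Let $\tau$ be the minimum of $\tau_0,\dots,\tau_n$ and the first time at which one of the bounds

$$J_j(t)\le K\Omega,\qquad\int_0^t|\mu_1(y_j)|^2\,du\le K\bar\rho,\qquad K^{-1}\le P_i(t),\,Z_j(t)\le K$$

fails. By (5.5), Markov's inequality and the boundedness of the volatilities, $K$ can be chosen so that $P\{\tau=1\}\ge1/2$. Let $m$ be the restriction of $dt\otimes P$ to $\{t<\tau\}$. Its mass lies in $[1/2,1]$.

Let $\varphi_i(t)\in R^{n+1}$ list the numbers of shares of asset $i$ held by the $n+1$ agents. It starts from zero, and its total variation on $[0,\tau)$ is at most $K\Omega$. For $I\subset\{1,\dots,n\}$, let $\varphi_I$ be the exterior product of the $\varphi_i$ with $i\in I$, and let $\varphi_\varnothing=1$. The size and total variation of $\varphi_I$ on $[0,\tau)$ are at most $KB$, where $B=\Omega^n$.

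*Step 2. An analytic inequality.* For $a\ge1$, let $v_a=(\theta_j^aZ_j)_{0\le j\le n}$. Before $\tau$, we have $dv_a=v_{a+1}\,\kappa\cdot dW+O(1)\,dt$. For $0\le b\le n$ and $1\le a\le n+1$, let $X_{b,a}$ be the vector formed from the products $v_a\wedge\varphi_I$ with $|I|=b$.

On $[0,\tau)$ we have $|X_{b,a}|\le KB$. For $a\le n$, the process $X_{b,a}-\int X_{b,a+1}\,\kappa\cdot dW$ has total variation at most $KB$ there. Apply Itô's rule on $[0,\tau)$ to the convex, 1-Lipschitz function $(\xi^2+|X_{b,a}|^2)^{1/2}$. As in the proof of (5.7), this gives

$$\int_{\{|X_{b,a}|\le\xi\}}|X_{b,a+1}|^2\,dm\le KB\xi\qquad\forall\xi>0.\tag{9.1}$$

*Step 3. An algebraic inequality.* By the definition of $\mu_1$,

$$\sum_i\varphi_{ij}P_is_i=Z_j\big(z_j\theta_j\kappa+\mu_1(y_j)\big).$$

Take the inner product with $\kappa/|\kappa|^2$, and recall that $|z_j-1|\le\bar\rho^{1/4}$ before $\tau$. We find

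$$v_1=\sum_i\alpha_i\varphi_i+\mathsf e,\qquad|\alpha_i|\le K,\qquad\int|\mathsf e|^2\,dm\le K\sqrt{\bar\rho}.\tag{9.2}$$

The $\theta_j$ are distinct and nonzero. By the Vandermonde formula, $v_1,\dots,v_{n+1}$ form a basis of $R^{n+1}$ whose matrix has a bounded inverse before $\tau$. For a $b$-vector $u$ and the standard basis $\{\mathbf e_j\}$, we have $\sum_j|\mathbf e_j\wedge u|^2=(n+1-b)|u|^2$. It follows that $|\varphi_I|\le K\max_a|X_{|I|,a}|$ for every $I$.

Take the exterior product of (9.2) with $\varphi_I$, where $|I|=b$, and use also $|X_{b,1}|\le KB$. We obtain

$$|X_{b,1}|\le K\max_a|X_{b+1,a}|+KB(1\wedge|\mathsf e|).\tag{9.3}$$

When $b=n$ the first term on the right is absent, because there are only $n$ vectors $\varphi_i$.

*Step 4. Conclusion.* Form the list

$$B(1\wedge|\mathsf e|),\quad|X_{n,1}|,\dots,|X_{n,n+1}|,\quad\dots,\quad|X_{1,1}|,\dots,|X_{1,n+1}|,\quad|X_{0,1}|.$$

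It has $N=n^2+n+2$ terms, each at most $KB$. Let $h_i$ be the maximum of the first $i$ terms. On $\{h_i\le\xi\}$ we have $h_i^2\le KB\xi$. Together with (9.1) and (9.3), this gives

$$\int_{\{h_i\le\xi\}}h_{i+1}^2\,dm\le KB\xi.$$

By (9.2), Lemma 5.2 applies with $\alpha=\bar\rho^{1/4}$ and with $KB$ in place of $B$. Since $h_N\ge|X_{0,1}|=|v_1|\ge1/K$, the lemma yields

$$1\le K\Omega^n(\lambda\Omega)^{2^{-N-1}}\le K\Omega^{n+1}\lambda^{2^{-N-1}}.$$

Hence $\Omega\ge K^{-1}\lambda^{-\gamma}$, and the theorem follows. □

REMARK 9.2. The number of agents in Theorem 9.1 cannot be reduced. By Proposition 5.4, $n$ agents all have premia of order $\lambda$ if each is given a fund with volatility $s_*$. The exponent $\gamma$ is not claimed to be sharp. We leave open whether managed funds can improve on the count $\log_2\log(1/\lambda)$ of Theorem 8.1.
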